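# FFT-BASED EIGENVECTOR TRANSFORMS FOR FINITE ELEMENTS OF ARBITRARY ORDER ON UNIFORM MESHES AT LOG-LINEAR COST

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expansion in eigenvectors of the 1D Dirichlet problem for the finite element method (FEM) of order $n$ on a uniform mesh of $K$ elements. The FFT-based algorithms of A. Zlotnik and I. Zlotnik for this expansion take $O(nK\log K+n^2K)$ operations and rest on a spectral assumption verified numerically for small $n$. We prove the assumption for every $n$. For functions stored by their values at the Chebyshev points of each element, we compute the direct and inverse expansions with relative error $\varepsilon$ in $O(nK\log(nK/\varepsilon))$ operations, with working precision $O(\log(nK/\varepsilon))$ bits and absolute constants. On a parallelepiped of fixed dimension, any function of the corresponding FEM Laplacian with $M$ unknowns can also be applied exactly in $O(M\log M)$ arithmetic operations, uniformly in the order; no stability is claimed for this exact algorithm. All counts exclude the preparation of tables independent of the input vector.

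**Key words.** High order finite element method, eigenvector expansion, FFT, nonuniform FFT, Poisson equation.

**AMS subject classifications.** 65F05, 65F15, 65N30, 65T50.

## 1. Introduction

A. Zlotnik and I. Zlotnik [17] described the eigenpairs of the 1D FEM of order $n$ on a uniform mesh of $K$ elements. They gave FFT-based formulas for the expansion in the eigenvectors and for its summation, called the direct and inverse $F_n$-transforms. Their result has two limitations. It assumes simplicity of two spectra on the reference element, and the detailed version [18] also assumes that these spectra are disjoint; this was checked by computation for $n\leqslant 21$. Moreover, the formulas contain a dense matrix of order about $n$ for each Fourier mode, so they cost $O(nK\log K+n^2K)$ operations. A related Fourier solver for spectral elements is given in [5].

Other methods avoid the term $n^2$ at the price of a second logarithm. The eigenvector matrix of a symmetric tridiagonal matrix of order $n$ can be applied with accuracy $\varepsilon$ in $O(n\log n\log(1/\varepsilon))$ operations [10, 16], or exactly in $O(n\log^2n)$ operations [7]. This covers the case $K=1$. The alternating direction solvers of [9] (one element) and [12] (quasi-uniform meshes) treat the positive definite 2D problem with $M$ unknowns in $O(M\log M\log(1/\varepsilon))$ operations, but do not produce the expansion.

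We remove both limitations of [17]. The spectral assumption holds for all $n$ (Lemma 2.2). The main result, Theorem 2.6, implements both $F_n$-transforms with relative error $\varepsilon$ in
$$O\bigl(nK\log(nK)+nK\log(1/\varepsilon)\bigr)$$
operations. Thus the product of logarithms becomes their sum. When $\varepsilon$ is a fixed negative power of the number of unknowns, the cost has the order of one standard FFT of length $nK$, for any relation between $n$ and $K$. Theorem 2.7 passes to any fixed dimension. It also shows that an arbitrary function of the FEM Laplacian can be applied in $O(M\log M)$ operations of exact arithmetic. We know of no earlier proof of either bound.

The mesh is uniform in each direction, and the boundary condition is the Dirichlet one. Inside an element we store values at Chebyshev points, whereas [17] uses equispaced points. This changes neither the FEM space nor the FEM solution, and it avoids a basis whose condition number is exponential in $n$. As in [17], the eigenpairs and other quantities independent of the input vector are prepared in advance. We do not estimate the cost of this preparation, and we report no numerical experiments.

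## 2. Algorithms

**1.** We start with the FEM of order $n\geqslant2$ for $-u''=\lambda u$ on $[0,X]$, $u(0)=u(X)=0$, on $K\geqslant1$ elements of length $h=X/K$. Each element is mapped onto $[-1,1]$.

Let $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(-1,1)$, let $\|\cdot\|_\infty$ be the maximum norm on $[-1,1]$, and put $[g]=g(1)-g(-1)$. The even and odd parts of $g$ are $g_e$ and $g_o$. We denote by $\mathcal P_n$ the polynomials of degree at most $n$ and by $L_r$ the Legendre polynomials, $L_r(1)=1$. The notation $j=\overline{1,K}$ means $1\leqslant j\leqslant K$.

The FEM space $H_K^{(n)}$ consists of $w=(w_1,\ldots,w_K)\in\mathcal P_n^K$ such that $w_j(1)=w_{j+1}(-1)$, $j=\overline{1,K-1}$, and $w_1(-1)=w_K(1)=0$. With $\langle w,v\rangle=\sum_j(w_j,v_j)$, the scaled eigenvalue problem is
$$\langle s',\varphi'\rangle=\lambda\langle s,\varphi\rangle\quad\text{for all }\varphi\in H_K^{(n)},\qquad 0\neq s\in H_K^{(n)}.\tag{1}$$
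The unscaled eigenvalues are $4h^{-2}\lambda$.

For a subspace $V\subset\mathcal P_n$, *the problem on $V$* means
$$(u',\varphi')=\lambda(u,\varphi)\quad\text{for all }\varphi\in V,\qquad 0\neq u\in V.$$
Put $V_0=\{v\in\mathcal P_n: v(\pm1)=0\}$. Following [17], we write $S_n$ and $\tilde S_n$ for the spectra of the problems on $\mathcal P_n$ and on $V_0$.

We call $u\in\mathcal P_n$ a *local solution* for $\lambda\geqslant0$ if $(u',\varphi')=\lambda(u,\varphi)$ for all $\varphi\in V_0$. Integration by parts shows that $L_n'$ and $L_{n+1}'$ span the orthogonal complement of $V_0$ in $\mathcal P_n$. Hence, for some numbers $a$ and $b$,
$$u''+\lambda u=aL_n'+bL_{n+1}'.\tag{2}$$
Define the flux $\sigma=\sigma_u:=u'-aL_n-bL_{n+1}$. Since $\sigma'=-\lambda u$ and $(u',\varphi')=(\sigma,\varphi')$ for $\varphi\in\mathcal P_n$, we have
$$(u',\varphi')-\lambda(u,\varphi)=[\sigma\varphi]\quad\text{for all }\varphi\in\mathcal P_n.\tag{3}$$
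If $u$ is even or odd, then $\sigma$ has the opposite parity.

**Lemma 2.1.** *1. Let $\lambda\geqslant0$, $z,g\in\mathcal P_n$ and $z(1)=0$. If $(z',\varphi')-\lambda(z,\varphi)=(g,\varphi)$ for all $\varphi\in\mathcal P_n$ with $\varphi(-1)=0$, then $\|z'\|\leqslant4\|g\|$.*

*2. A local solution that vanishes together with its flux at one end point is zero.*

*3. Let $u$ be a local solution for $\lambda>0$, and let $f\in\mathcal P_n$. Then*
$$(f,u)=[Q'u-Q\sigma],\qquad Q:=\sum\nolimits_{q\geqslant0}(-1)^q\lambda^{-q-1}f^{(2q)}.\tag{4}$$

*Proof.* 1. We take $\varphi=(1+x)z'$, as in the proof of [2, Theorem 3.1], which contains Item 2. Integration by parts gives
$$\tfrac12\|z'\|^2+z'(1)^2+\tfrac\lambda2\|z\|^2=(g,(1+x)z')\leqslant2\|g\|\|z'\|.$$

2. For the point $1$, use (3) and Item 1 with $g=0$. For the point $-1$, reflect.

3. We have $Q\in\mathcal P_n$ and $Q''+\lambda Q=f$. Thus $(f,u)=[Q'u]-(Q',u')+\lambda(Q,u)$, and (3) with $\varphi=Q$ gives (4). $\square$

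The next lemma establishes the assumption of [17, 18] and the parity pattern observed there. For $\tilde S_n$ alone, simplicity and interlacing results were obtained by another method in [6].

**Lemma 2.2.** *Let $n\geqslant2$.*

*1. All eigenvalues in $S_n$ and in $\tilde S_n$ are simple, and $S_n\cap\tilde S_n=\emptyset$.*

*2. Let $\{\lambda_0^{(l)},e^{(l)}\}_{l=1}^{n-1}$ be the eigenpairs on $V_0$ in increasing order, with $\|e^{(l)}\|=1$. Then $e^{(l)}$ is even for odd $l$ and odd for even $l$.*

*Proof.* 1. Eigenfunctions on $V_0$ have $u(\pm1)=0$, and those on $\mathcal P_n$ have $\sigma(\pm1)=0$. A multiple eigenvalue would therefore have an eigenfunction with $u(1)=\sigma(1)=0$, contrary to Lemma 2.1. So the eigenvalues are simple, and every eigenfunction is even or odd.

Suppose that $u$ and $v$ are eigenfunctions on $V_0$ and on $\mathcal P_n$ with the same $\lambda$. Then $\lambda>0$. If their parities agree, (3) gives $0=[\sigma_uv]=2\sigma_u(1)v(1)$, contrary to Lemma 2.1.

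Otherwise let $z$ be the one with the parity of $n$, and let $\tilde z$ be the other. By (2), $z''+\lambda z=bL_{n+1}'$ and $\tilde z''+\lambda\tilde z=aL_n'$. Here $ab\neq0$, since $y''+\lambda y=0$ has no nonzero polynomial solution. Differentiation gives
$$(\sigma_z\sigma_{\tilde z}+\lambda z\tilde z)'=\lambda(azL_n+b\tilde zL_{n+1}).$$
Consequently
$$0=[\sigma_z\sigma_{\tilde z}+\lambda z\tilde z]=a(\lambda z,L_n)=ab\,(L_{n+1}',L_n)=2ab,$$
a contradiction.

2. For $\lambda\geqslant0$, $\lambda\notin\tilde S_n$, the even and odd local solutions equal to $1$ at $x=1$ are
$$\psi+\sum\nolimits_l\frac{\lambda(\psi,e^{(l)})}{\lambda_0^{(l)}-\lambda}e^{(l)},$$
with $\psi=1$ and $\psi=x$ respectively. By (3) with $\varphi=\psi$, their fluxes $\kappa_e(\lambda)$ and $\kappa_o(\lambda)$ at $x=1$ are given by
$$2\kappa(\lambda)=\|\psi'\|^2-\lambda\|\psi\|^2+\lambda^2\sum\nolimits_l\frac{(\psi,e^{(l)})^2}{\lambda-\lambda_0^{(l)}}.$$
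If $e^{(l)}$ and $\psi$ have the same parity, then $-\lambda_0^{(l)}(e^{(l)},\psi)=2\sigma_{e^{(l)}}(1)\neq0$. Hence $\kappa_o-\kappa_e$ changes sign from plus to minus across an eigenvalue with an even eigenfunction, and from minus to plus across one with an odd eigenfunction. It equals $1$ at $\lambda=0$. It has no zeros, by Lemma 2.1 applied to the difference of the two local solutions. Therefore the parities alternate, starting with the even one. $\square$

**2.** We next split problem (1) into $K$ problems on the reference element. This is a variational form of the reduction in [17]. Put $\vartheta_k=\pi k/K$. For $v\in\mathcal P_n$, $j=\overline{1,K}$ and $k=\overline{1,K-1}$, define
$$(E_0v)_j=K^{-1/2}\bigl((-1)^{j-1}v_e+v_o\bigr),$$
$$(E_kv)_j=\sqrt{2/K}\,\bigl(v_e\sin\vartheta_k(j-\tfrac12)+v_o\cos\vartheta_k(j-\tfrac12)\bigr),$$
$$V_k=\bigl\{v\in\mathcal P_n:\ v_o(1)\cos(\vartheta_k/2)=v_e(1)\sin(\vartheta_k/2)\bigr\}\supset V_0.$$
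For $k=\overline{0,K-1}$, let $\{\lambda_k^{(l)},u_k^{(l)}\}$, $l=\overline{1,n-\delta_{k0}}$, be orthonormal eigenpairs on $V_k$; here $\delta_{k0}$ is the Kronecker delta. Each $u_k^{(l)}$ is a local solution.

**Theorem 2.3.** *Let $n\geqslant2$ and $K\geqslant1$.*

*1. The functions $s_k^{(l)}=E_ku_k^{(l)}$ form an orthonormal basis of eigenfunctions of problem (1), with the eigenvalues $\lambda_k^{(l)}$.*

*2. All $nK-1$ eigenvalues are distinct.*

*3. For fixed $k$, any two of them differ by at least $\pi/(8K)$.*

*4. For fixed $k$ and any integer $m\geqslant1$, at most $n/m+2$ of them exceed $(3nm)^2$.*

*Proof.* 1. The coefficients of $v_e$ in $E_0,\ldots,E_{K-1}$ form the standard orthonormal sine basis of $\mathbb R^K$, and those of $v_o$ form the cosine basis. Thus the map $E(v_0,\ldots,v_{K-1})=\sum_kE_kv_k$ of $\mathcal P_n^K$ onto itself preserves both forms in (1).

Clearly $E_0V_0\subset H_K^{(n)}$. For $k\geqslant1$ and $v\in V_k$, write $v_e(1)=c\cos(\vartheta_k/2)$ and $v_o(1)=c\sin(\vartheta_k/2)$. The values of $(E_kv)_j$ at $-1$ and $1$ are $c\sqrt{2/K}\sin\vartheta_k(j-1)$ and $c\sqrt{2/K}\sin\vartheta_kj$. Hence $E_kV_k\subset H_K^{(n)}$. The dimensions of the $V_k$ add up to $nK-1=\dim H_K^{(n)}$, which proves Item 1.

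2. The pieces $s_j$ of an eigenfunction $s$ are local solutions. By (1) and (3), their fluxes satisfy $\sigma_j(1)=\sigma_{j+1}(-1)$. For a multiple eigenvalue we could choose $s\neq0$ with $\sigma_1(-1)=0$. Lemma 2.1 would then give successively $s_1=0,\ldots,s_K=0$.

3. Take two eigenpairs $\{\lambda,u\}$ and $\{\tilde\lambda,\tilde u\}$ on $V_k$. Let $v=\gamma u+\tilde\gamma\tilde u$ with $\gamma^2+\tilde\gamma^2=1$, and let $g=\tilde\gamma(\tilde\lambda-\lambda)\tilde u$. Then $(v',\varphi')-\lambda(v,\varphi)=(g,\varphi)$ for $\varphi\in V_k$.

For $k\geqslant1$, choose $\gamma,\tilde\gamma$ so that $v\in V_0$. The operator $T\varphi=\varphi_e\cos(\vartheta_k/2)+\varphi_o\sin(\vartheta_k/2)$ is symmetric for both forms, and $\varphi(-1)=0$ implies $T\varphi\in V_k$. So Item 1 of Lemma 2.1 applies to $z=Tv$ with the right-hand side $Tg$. For $k=0$, choose $\gamma\sigma_u(1)+\tilde\gamma\sigma_{\tilde u}(1)=0$. By (3), the same item then applies to $z=v$ and $g$.

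In both cases $z\in V_0$ and $\|z\|\geqslant\sin\frac\pi{2K}\geqslant\frac1K$. The Friedrichs inequality gives $\frac\pi{2K}\leqslant\|z'\|\leqslant4|\tilde\lambda-\lambda|$.

4. For $v\in\mathcal P_n$, write $v'=\sum_{r\geqslant0}(2r+1)d_rL_r$, where $d_r=0$ for $r\geqslant n$. The Legendre coefficients of $v$ are $c_r=d_{r-1}-d_{r+1}$ for $r\geqslant1$. Impose the conditions $d_r=0$ for $r\equiv0,1\pmod{2m}$; at most $n/m+2$ of them are nontrivial. Under these conditions $|d_r|\leqslant|c_{r+1}|+|c_{r+3}|+\ldots+|c_{r+2m-1}|$ for every $r$, and so
$$\|v'\|^2\leqslant4n\sum\nolimits_rd_r^2\leqslant4nm^2\sum\nolimits_{r\geqslant1}c_r^2\leqslant6n^2m^2\|v\|^2.$$
If more than $n/m+2$ eigenvalues exceeded $(3nm)^2$, the span of their eigenfunctions would contain such a $v\neq0$. This is impossible. $\square$

By Item 2, the functions $s_k^{(l)}$ are the eigenvectors of [17] up to normalization.

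**3.** We now fix the representation of the data and collect the computational tools. A polynomial in $\mathcal P_d$ is stored by its *nodal values* at the points $\cos(\pi r/d)$, $r=\overline{0,d}$. We use the classical bound $O(\log d)$ for the Lebesgue constant of these points, and the inequalities
$$\|f\|_\infty\leqslant(n+1)\|f\|,\qquad\|f'\|\leqslant3n^2\|f\|,\qquad f\in\mathcal P_n.\tag{5}$$
In particular, the nodal, maximum and $L^2$ norms on $\mathcal P_n$ are equivalent up to factors $n^{O(1)}$. The Euclidean and spectral norms are denoted by $|\cdot|$. In parts 3 and 4, all constants in $O(\cdot)$ are absolute.

Fix an integer $p\geqslant\log_2(nK)$. For $m=O(nK)$, an *$(m,p)$-scheme* is a product of $O(1)$ matrices with $O(m)$ rows and columns, each of one of two types:

(i) a block diagonal matrix whose blocks are discrete Fourier transforms (DFTs) of orders $1,2,4,8,\ldots$;

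(ii) a matrix with $O(mp)$ nonzero entries, all of modulus at most $2^{O(p)}$.

Such a product is applied in $O(mp)$ operations. We call a matrix *fast of size $m$* if its norm is at most $(nK)^{O(1)}$ and its distance from an $(m,p)$-scheme is at most $(nK)^{O(1)}2^{-p}$.

A direct sum of any number of fast matrices with common constants is fast, and the sizes add. To see this, insert identity factors so that the two types alternate in the same way in all the summands. Fastness is also preserved by transposition, complex conjugation, and sums or products of boundedly many matrices.

Toeplitz and Hankel matrices of order $m$ with entries bounded by $(nK)^{O(1)}$ are exactly $(m,p)$-schemes, by embedding into a circulant. By Bluestein's reduction [3], so are the DFT and the sine and cosine transforms of any order $m$. All of these are applied exactly in $O(m\log(2m))$ operations.

Item 1 below is the nonuniform FFT of Dutt and Rokhlin [8]. We include its proof because we need the form of the factors.

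**Lemma 2.4.** *In Items 1 and 2, let $p\leqslant m\leqslant n$.*

*1. For $O(m)$ real numbers $t_r=O(m)$ and $O(m)$ real numbers $y_{r'}=O(1)$, the matrix $\{e^{\mathrm it_ry_{r'}}\}$ is fast of size $m$.*

*2. Let $d=O(m)$, and let $\Delta\subset[-1,1]$ be an interval. The following maps of the nodal values of $g\in\mathcal P_d$ are fast of size $m$: the map to the values of $g$ at $O(m)$ given points of $[-1,1]$, and the map to the integrals $\int_\Delta g(x)e^{-\mathrm i\xi x}dx$ for $O(m)$ given real $\xi=O(m)$.*

*3. Let $C$ be the mass matrix of the nodal basis in $\mathcal P_n$. Then $C^{-1}$ is fast of size $n$ and can be applied exactly in $O(n\log n)$ operations.*

*Proof.* 1. After rescaling, $|y_{r'}|\leqslant\pi/2$. Let $G_q(t)=(4\pi q)^{-1/2}e^{-t^2/(4q)}$, $q\geqslant1$. The Poisson summation formula reads
$$\sum\nolimits_{\nu\in\mathbb Z}G_q(\nu-t)e^{\mathrm i\nu y}=\sum\nolimits_{\mu\in\mathbb Z}e^{\mathrm it(y+2\pi\mu)-q(y+2\pi\mu)^2}.$$
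For $|y|\leqslant\pi/2$ we have $(y+2\pi\mu)^2-y^2\geqslant2\pi^2\mu^2$ and $e^{qy^2}\leqslant e^{3q}$. The terms with $|\nu-t|>4q$ contribute $O(e^{-4q})$ on the left. Hence
$$e^{\mathrm ity}=e^{qy^2}\sum\nolimits_{|\nu-t|\leqslant4q}G_q(\nu-t)e^{\mathrm i\nu y}+O(e^{-q}).\tag{6}$$

Formula (6) with $q=p$ reduces our matrix, through factors of type (ii), to $\{e^{\mathrm i\nu y_{r'}}\}$ with integers $\nu=O(m)$. Choose a power of two $m_1=O(m)$ such that $m_1\geqslant4|\nu|$ for all these $\nu$. Apply (6) again with $q=4p$, $t=m_1y_{r'}/(2\pi)$ and $y=2\pi\nu/m_1$. Up to further factors of type (ii), what remains is the DFT of order $m_1$. The error in each entry is $O(e^{-p})+O(e^{3p}e^{-4p})$.

2. A cosine transform gives the coefficients in $g(\cos y)=\sum_{r=0}^dc_r\cos ry$. The values are then obtained from Item 1. The Taylor polynomial of $e^{-\mathrm i\xi x}$ of degree $\max\{p,\lceil2e|\xi|\rceil\}$ has error at most $2^{-p}$ on $[-1,1]$. Since the Gauss weights are positive, the Gauss rule with $O(m)$ nodes gives all the integrals with error $O(2^{-p})\|g\|_\infty$. The quadrature sums are again covered by Item 1.

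3. Put $\theta_r=\pi r/n$ and $x_r=\cos\theta_r$. Passing to the orthonormal Legendre basis shows that $(C^{-1})_{rr'}=\sum_{q=0}^n(q+\frac12)L_q(x_r)L_q(x_{r'})$. For $r\neq r'$, the Christoffel–Darboux formula gives
$$(C^{-1})_{rr'}=\frac{n+1}2\,\frac{L_{n+1}(x_r)L_n(x_{r'})-L_n(x_r)L_{n+1}(x_{r'})}{x_r-x_{r'}}.$$
If also $0<r<n$, then
$$\frac1{x_r-x_{r'}}=-\frac1{2\sin\theta_r}\Bigl(\cot\frac{\theta_r-\theta_{r'}}2+\cot\frac{\theta_r+\theta_{r'}}2\Bigr).$$
Thus $C^{-1}$ is a sum of four diagonally scaled Toeplitz or Hankel matrices and a matrix supported on the diagonal and two rows. All the entries involved are bounded by $n^{O(1)}$. $\square$

We also need an inequality of Bernstein type.

**Lemma 2.5.** *Let $f\in\mathcal P_d$, $d\geqslant1$, $z\in(-1,1)$ and $\eta=d/\sqrt{1-z^2}$. For $q\geqslant1$,*
$$|f^{(q)}(z)|\leqslant q!\,(e\eta/q)^q\|f\|_\infty\leqslant(e\eta)^q\|f\|_\infty.$$

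*Proof.* Write $\zeta\in\mathbb C$ as $\zeta=\cos(\theta+\mathrm ig)$ with $g\geqslant0$. Bernstein's growth estimate states that $|f(\zeta)|\leqslant e^{dg}\|f\|_\infty$. Moreover,
$$|\zeta-z|^2=(\cos\theta-z\cosh g)^2+(1-z^2)\sinh^2g\geqslant(1-z^2)g^2.$$
So $|f(\zeta)|\leqslant e^{\eta|\zeta-z|}\|f\|_\infty$. Apply the Cauchy estimate on the circle $|\zeta-z|=q/\eta$. $\square$

**4.** Let $\mathcal A$ and $\mathcal C$ be the stiffness and mass matrices of (1) in the nodal basis of $H_K^{(n)}$. Let $U$ have the nodal vectors of the $s_k^{(l)}$ as its columns. The inverse $F_n$-transform is multiplication by $U$, and the direct one is multiplication by $U^{-1}=U^T\mathcal C$. The matrix $U^T$ serves to expand a load vector.

**Theorem 2.6.** *Let $n\geqslant2$, $K\geqslant1$ and $0<\varepsilon\leqslant1/2$. Let $B$ be any of the matrices $U$, $U^{-1}$ and $U^T$, taken in the Chebyshev nodal basis.*

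*1. There is an $(nK,p)$-scheme $\tilde B$ with $p=O(\log(nK/\varepsilon))$ and $|B-\tilde B|\leqslant\varepsilon$. Once its factors are tabulated, $Bx$ is computed for any $x$ with error at most $\varepsilon|x|$ in*
$$O\bigl(nK\log(nK/\varepsilon)\bigr)$$
*operations. The number of tabulated entries obeys the same bound.*

*2. The error remains at most $2\varepsilon|x|$ when the tables and all operations are rounded in floating point arithmetic with $O(\log(nK/\varepsilon))$ significant bits, provided no overflow or underflow occurs.*

By the equivalence of norms, the same statements hold for relative errors in $L^2$.

*Proof.* 1. Let $D_k$ map the nodal values of $f\in\mathcal P_n$ to $\{(f,u_k^{(l)})\}_l$. The main task is to show that $D_k$ is fast of size $n$, uniformly in $k$. If $p>n$, then $D_k$ itself is of type (ii). So let $p\leqslant n$. It suffices to estimate the errors for real $f$ with $\|f\|_\infty\leqslant1$.

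We write $u=u_k^{(l)}$ and $\omega=(\lambda_k^{(l)})^{1/2}$. The Friedrichs inequality for (1) and inequalities (5) give $\pi/(2K)\leqslant\omega\leqslant3n^2$. The polynomials $L_n'$ and $L_{n+1}'$ are orthogonal and have norms at least $1$. Hence, by (2) and (5), the numbers
$$\omega^{-1},\quad u(\pm1),\quad u'(\pm1),\quad a,\quad b,\quad\sigma(\pm1)$$
are bounded by $(nK)^{O(1)}$. They may therefore be used as diagonal factors.

Put $R=20n$ and $n_j=2^{-j}n$. Let $J\geqslant1$ be the least integer with $n_J<p$. We divide the rows of $D_k$ into three groups according to $\omega$.

(a) *The rows with $\omega\leqslant R$.* By (2), the function $y=u'+\mathrm i\omega u$ satisfies $y'-\mathrm i\omega y=aL_n'+bL_{n+1}'$. Integrating from $-1$, we get
$$\omega(f,u)=\operatorname{Im}\bigl\{y(-1)e^{\mathrm i\omega}\hat f(-\omega)+a\,\mathcal I_{L_n'}(\omega)+b\,\mathcal I_{L_{n+1}'}(\omega)\bigr\},$$
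where
$$\hat f(\xi)=\int_{-1}^1f(x)e^{-\mathrm i\xi x}dx,\qquad\mathcal I_\rho(\omega)=\int_{-1}^1f(x)\int_{-1}^xe^{\mathrm i\omega(x-z)}\rho(z)\,dz\,dx.$$
The first term is covered by Lemma 2.4. It remains to treat $\mathcal I_\rho$ for the two fixed polynomials $\rho=L_n'$ and $\rho=L_{n+1}'$.

Extend $f$ and $\rho$ by zero and set $W(t)=\int f(x)\rho(x-t)\,dx$. This function is continuous and supported in $[-2,2]$, and $\mathcal I_\rho(\omega)=\int_0^2e^{\mathrm i\omega t}W(t)\,dt$. Its Fourier series on $[-2,2]$ yields
$$\mathcal I_\rho(\omega)=\sum_{\nu\in\mathbb Z}c_\nu\int_0^2e^{\mathrm i(\omega+\xi_\nu)t}dt,\qquad\xi_\nu=\frac{\pi\nu}2,\quad c_\nu=\frac14\hat f(\xi_\nu)\overline{\hat\rho(\xi_\nu)}.\tag{7}$$
The Cauchy inequality and the Parseval identity give $\sum_\nu|c_\nu|\leqslant\|f\|\|\rho\|\leqslant n^{O(1)}$.

There are $O(n)$ terms with $|\xi_\nu|\leqslant2R$. Their coefficients $c_\nu$ are obtained by Item 2 of Lemma 2.4. As in the proof of that item, one Gauss rule with $O(n)$ nodes $t_r$ gives all their integrals in (7) with error $O(2^{-p})$. The resulting matrix is the product of $\{e^{\mathrm i\omega t_r}\}$, the diagonal matrix of weights, and $\{e^{\mathrm it_r\xi_\nu}\}$. So this part of (7) is fast of size $n$.

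For $|\xi_\nu|>2R$ we have $|\omega/\xi_\nu|\leqslant1/2$, and the integral in (7) equals
$$\frac{(-1)^\nu e^{2\mathrm i\omega}-1}{\mathrm i(\xi_\nu+\omega)}.$$
Expand $1/(\xi_\nu+\omega)$ in the geometric series and keep $p$ terms. Up to an error $n^{O(1)}2^{-p}$, the rest of (7) becomes
$$\sum_{q=0}^{p-1}\Bigl(-\frac\omega R\Bigr)^q\bigl(e^{2\mathrm i\omega}\mu_q^-(f)-\mu_q^+(f)\bigr),\qquad\mu_q^\pm(f)=\sum_{|\xi_\nu|>2R}\frac{(\pm1)^\nu c_\nu}{\mathrm i\xi_\nu}\Bigl(\frac R{\xi_\nu}\Bigr)^q.$$
The $2p$ linear functionals $\mu_q^\pm$ on $\mathcal P_n$ do not depend on $\omega$ and have norms at most $n^{O(1)}$. We tabulate them as a $2p\times(n+1)$ matrix. The last expression is then a product of two matrices of type (ii). Thus group (a) is fast of size $n$.

(b) *The rows with $2^jR<\omega\leqslant2^{j+1}R$, $j=\overline{0,J-1}$.* By Item 4 of Theorem 2.3 with $m=2^j$, the $j$th band has at most $n_j+2$ rows. We show that it requires only $O(n_j)$ values of $f$ near the end points.

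By (4), it suffices to find $Q(\pm1)$ and $Q'(\pm1)$. Reflecting $f$ reflects $Q$, so we consider only the point $1$. Put
$$Y=Q'+\mathrm i\omega Q=-\sum\nolimits_{q\geqslant0}(\mathrm i\omega)^{-q-1}f^{(q)}.$$
Then $Q'=\operatorname{Re}Y$ and $Q=\omega^{-1}\operatorname{Im}Y$. The polynomial $Y$ solves $Y'-\mathrm i\omega Y=f$; such non-oscillatory solutions are the basis of Levin's quadrature [13].

Set $\delta=4^{-j}$, $\tilde\omega=\delta\omega\in(20n_j,40n_j]$ and $f_j(t)=f(1-\delta+\delta t)$. Integrating the equation for $Y$ from $1-\delta$ to $1$ gives the exact formula
$$Y(1)=\delta e^{\mathrm i\tilde\omega}\Bigl(\int_0^1f_j(t)e^{-\mathrm i\tilde\omega t}dt-\sum_{q\geqslant0}\frac{f_j^{(q)}(0)}{(\mathrm i\tilde\omega)^{q+1}}\Bigr).\tag{8}$$
For $z=1-\delta$ we have $1-z^2\geqslant\delta$. Hence Lemma 2.5 gives
$$|f_j^{(q)}(0)|\leqslant q!\,(en_j/q)^q\leqslant(en_j)^q,\qquad q\geqslant1.\tag{9}$$
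In particular, the terms with $q\geqslant p$ contribute $O(2^{-p})$ to (8).

Let $d=\lceil6n_j\rceil$. Then $p\leqslant d\leqslant7n_j$ and $ed\leqslant20n_j$. Let $g_j\in\mathcal P_d$ interpolate $f_j$ at the $d+1$ Chebyshev points, and let $\tilde f_j$ be the Taylor polynomial of $f_j$ of degree $d$ at $0$. By (9),
$$\|f_j-\tilde f_j\|_\infty\leqslant\sum\nolimits_{q>d}2^{-q}\leqslant2^{-p}.$$
Since $g_j-\tilde f_j$ interpolates $f_j-\tilde f_j$, both $\|g_j-\tilde f_j\|_\infty$ and $\|g_j-f_j\|_\infty$ are $O(2^{-p}\log n)$. Lemma 2.5, applied to $g_j-\tilde f_j$ at $z=0$, also gives
$$|g_j^{(q)}(0)-f_j^{(q)}(0)|\leqslant(20n_j)^q\,O(2^{-p}\log n),\qquad q=\overline{0,p-1}.$$
As $\tilde\omega>20n_j$, we may replace $f_j$ by $g_j$ in (8) and keep only the terms with $q<p$. The total error is at most $n^{O(1)}2^{-p}$.

Consider the resulting formula as a map of the nodal values of $g_j$. The integrals are fast of size $n_j$ by Lemma 2.4. The sum is the product of two dense matrices with $O(n_jp)$ entries. The first computes the numbers $(20n_j)^{-q}g_j^{(q)}(0)$, which are bounded by $\|g_j\|_\infty$ according to Lemma 2.5. The second has the entries $(20n_j)^q(\mathrm i\tilde\omega)^{-q-1}$, of modulus at most $1$. So the whole map is fast of size $n_j$.

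Since $\sum_jn_j\leqslant2n$, the direct sum of these maps over $j$ is fast of size $n$. Its input consists of the values of $f$ at $O(n)$ points of $[-1,1]$. One use of Lemma 2.4 supplies them for all bands together. Thus group (b) is fast of size $n$.

(c) *The rows with $\omega>2^JR$.* By Theorem 2.3, there are at most $n_J+2<p+2$ of them. They form a matrix of type (ii).

We have proved that $D_k$ is fast of size $n$. Now let
$$\mathcal D=\operatorname{diag}(D_0,\ldots,D_{K-1})\,E^{-1}.$$
By Theorem 2.3, $\mathcal D$ maps the nodal values of any $w\in\mathcal P_n^K$ to $\{\langle w,s_k^{(l)}\rangle\}$. The nodes are symmetric, so $E^{-1}$ consists of taking even and odd parts and performing $O(n)$ sine and cosine transforms of order $K$. Hence $\mathcal D$ is fast of size $nK$.

Let $Z$ be the matrix of the embedding $H_K^{(n)}\subset\mathcal P_n^K$. Let $Z^-$ be its left inverse that discards the repeated and boundary values. Then $\mathcal D=(ZU)^T(I_K\otimes C)$, and so
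$$U^{-1}=\mathcal DZ,\qquad U=Z^-(I_K\otimes C^{-1})\mathcal D^T.\tag{10}$$
By Item 3 of Lemma 2.4, the matrices $U$, $U^{-1}$ and $U^T$ are fast of size $nK$. It remains to take $p=\lceil\log_2(1/\varepsilon)+c\log_2(nK)\rceil$ with a large enough absolute constant $c$.

2. Let $\epsilon_0$ be the unit round-off. Each factor of $\tilde B$ has order and norm at most $2^{O(p)}$. For $\epsilon_0\leqslant2^{-c'p}$ with a large enough $c'$, applying one factor to a vector $x$ produces an error at most $2^{O(p)}\epsilon_0|x|$. For type (ii), this follows from the bound $O(m\epsilon_0)\sum_r|a_rx_r|$ for an inner product of length $m$ [11, Section 3.1]. For type (i), it follows from the relative error bound $O(\epsilon_0\log m)$ for the radix 2 FFT of order $m$ [11, Section 24.1]. There are $O(1)$ factors, so the total error is at most $2^{O(p)}\epsilon_0|x|$. This is below $\varepsilon|x|$ for a large enough absolute constant $c'$. $\square$

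**5.** Finally, let $\Omega=(0,X_1)\times\ldots\times(0,X_N)$. In the variable $x_i$ we take $K_i\geqslant1$ elements of length $h_i=X_i/K_i$ and order $n_i\geqslant2$. The index $i$ marks the corresponding 1D objects. Put $M=n_1K_1\cdots n_NK_N$; the number of unknowns lies between $2^{-N}M$ and $M$.

Let $\mathbf U=U_1\otimes\ldots\otimes U_N$. For a function $\Phi(\lambda_1,\ldots,\lambda_N)$ on the product of the 1D spectra, we use the same letter for the diagonal matrix of its values, and we consider the operators
$$\mathbf U\Phi\mathbf U^T,\qquad\mathbf U\Phi\mathbf U^{-1}.\tag{11}$$

For example, the tensor product FEM for $-\Delta u+\alpha u=f$, $u|_{\partial\Omega}=0$, is the system
$$\Bigl(\sum\nolimits_{i=1}^N4h_i^{-2}\mathcal A_i\prod\nolimits_{i'\neq i}\mathcal C_{i'}+\alpha\,\mathcal C_1\cdots\mathcal C_N\Bigr)v=f^h,$$
where $f^h$ is the load vector. Put $\Lambda=\sum_i4h_i^{-2}\lambda_i$. For every $\alpha\in\mathbb C$ for which the system is nonsingular, its solution is $v=\mathbf U\Phi\mathbf U^Tf^h$ with $\Phi=(\Lambda+\alpha)^{-1}$. The second operator in (11) with $\Phi=e^{-t\Lambda}$, $\cos(t\sqrt\Lambda)$ or $e^{-\mathrm it\Lambda}$ gives the semidiscrete heat, wave and Schrödinger propagators for any $t\geqslant0$.

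**Theorem 2.7.** *Let $\Phi$ be arbitrary, let $B$ be either operator (11), and let the tables be prepared in advance. The following bounds hold with constants depending only on $N$.*

*1. For $0<\varepsilon\leqslant1/2$, the vector $Bx$ can be computed with error at most $\varepsilon\max|\Phi|\,|x|$ in $O(M\log(M/\varepsilon))$ operations. In the floating point model of Theorem 2.6, $O(\log(M/\varepsilon))$ significant bits suffice.*

*2. In exact arithmetic, $Bx$ can be computed without error in $O(M\log M)$ operations, using $O(M)$ tabulated numbers that depend on $\Phi$ but not on $x$.*

*Proof.* 1. Apply Theorem 2.6 along all the mesh lines in each direction, with the tolerance $\varepsilon M^{-c}$. There are $2N$ such passes and one multiplication by $\Phi$. The norms of $U_i$ and $U_i^{-1}$ are at most $M^{O(1)}$, so a large enough $c=c(N)$ gives the stated error.

2. Here we do not compute the expansion coefficients at all. The factors $Z$, $Z^-$, $E^{-1}$ and $C^{-1}$ in (10), and their transposes, are applied exactly in all directions in $O(M\log M)$ operations. So it suffices, for each $\mathbf k=(k_1,\ldots,k_N)$, to apply
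$$\mathbf D_{\mathbf k}^T\Phi_{\mathbf k}\mathbf D_{\mathbf k},\qquad\mathbf D_{\mathbf k}=D_{1,k_1}\otimes\ldots\otimes D_{N,k_N},\tag{12}$$
in $O(m\log m)$ operations. Here $m=n_1\cdots n_N$, and $\Phi_{\mathbf k}$ is the corresponding block of $\Phi$.

In one variable, formula (4) can be written as
$$(D_kf)_l=\sum_{\nu=1}^4\beta_{k,\nu}^{(l)}\sum_{q=0}^{\lfloor n/2\rfloor}\bigl(\tau_k^{(l)}\bigr)^q(B_\nu f)_q,\qquad\tau_k^{(l)}=-1/\lambda_k^{(l)}.$$
For $\nu=1,2,3,4$, the numbers $(B_\nu f)_q$ are respectively
$$f^{(2q+1)}(1),\quad f^{(2q+1)}(-1),\quad f^{(2q)}(1),\quad f^{(2q)}(-1),$$
and the numbers $\lambda_k^{(l)}\beta_{k,\nu}^{(l)}$ are $u(1)$, $-u(-1)$, $-\sigma(1)$, $\sigma(-1)$ for $u=u_k^{(l)}$.

Put $\mathbf B_{\boldsymbol\nu}=B_{1,\nu_1}\otimes\ldots\otimes B_{N,\nu_N}$. Then (12) is the sum of $16^N$ matrices $\mathbf B_{\boldsymbol\nu}^T\mathcal H_{\boldsymbol\nu\boldsymbol\nu'}\mathbf B_{\boldsymbol\nu'}$, where
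$$(\mathcal H_{\boldsymbol\nu\boldsymbol\nu'})_{\mathbf q\mathbf q'}=\sum_{l_1,\ldots,l_N}\Phi\bigl(\lambda_{1,k_1}^{(l_1)},\ldots,\lambda_{N,k_N}^{(l_N)}\bigr)\prod_{i=1}^N\beta_{i,k_i,\nu_i}^{(l_i)}\beta_{i,k_i,\nu_i'}^{(l_i)}\bigl(\tau_{i,k_i}^{(l_i)}\bigr)^{q_i+q_i'}.$$
These entries depend only on $\mathbf q+\mathbf q'$, as in the classical Vandermonde factorization of Hankel matrices. Thus each $\mathcal H_{\boldsymbol\nu\boldsymbol\nu'}$ is defined by $O(m)$ numbers. It is applied as an $N$-dimensional convolution in $O(m\log m)$ operations.

It remains to apply $B_\nu$ and $B_\nu^T$ in $O(n\log n)$ operations. We use the substitution technique of [4, 15]. Define $\mathcal M_dg(t)=(1-t)^dg\bigl(\frac{1+t}{1-t}\bigr)$ for $g\in\mathcal P_d$. Since $\frac{1+t}{1-t}=\frac2{1-t}-1$, each of $\mathcal M_d^{\pm1}$ consists of two affine substitutions and a reversal of the monomial coefficients. By the binomial formula, an affine substitution is a Toeplitz matrix between two diagonal ones [1].

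A cosine transform of the nodal values of $f$ gives the monomial coefficients of $\Psi(\zeta)=\zeta^nf\bigl((\zeta+\zeta^{-1})/2\bigr)\in\mathcal P_{2n}$. The identity
$$(\mathcal M_{2n}\Psi)(t)=(\mathcal M_nf)(t^2)$$
then gives those of $f$. Shifts to $\pm1$ and multiplication by factorials produce all the derivatives $f^{(q)}(\pm1)$. So $B_\nu$ is a product of $O(1)$ cosine transforms, Toeplitz matrices and matrices with $O(n)$ nonzero entries. The same is true of $B_\nu^T$. $\square$

The two items of Theorem 2.7 serve different purposes. The algorithm of Item 2 involves factorials and high derivatives, and we make no claim about its behavior under rounding; for finite precision, Item 1 applies. On the other hand, apart from $O(M)$ operations, Item 2 consists of boundedly many passes of 1D DFTs. Any faster exact DFT algorithm, such as the one announced in [14], therefore lowers its operation count accordingly.
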